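\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\gen}{\mathfrak{g}}

\begin{document}

\begin{center}
{\LARGE\bfseries Linear Exact Repair over a Prescribed Field:\\[0.3em]
From the Counting Bound to the Cut-Set Bound\par}
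\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
How cheaply can a single $(n,k,\ell)$ MDS array code over a prescribed field $\F_q$ repair every one of its nodes? Let $r=n-k$, and assume $2\le r\le n/2$ and $n\le q^\ell$. Under linear exact repair, the average helper must send at least $\ell/r$ symbols by the cut-set bound, and at least about $\log_q(n/r)$ symbols by a counting bound. We construct codes that approach each of these bounds.

For fixed $q$ and $\eps>0$, the optimal repair bandwidth is $(1+o(1))\,n\log_q(n/r)$ whenever $r\le n^{1-\eps}$, $2\lceil\log_q(n+r)\rceil\le\ell\le n^{o(1)}$ and $\ell=o(r\log n)$. For every $q$ and $r$, it is within a factor $1+\eps$ of the cut-set bound once $\ell\ge 100\,r\eps^{-1}\log_q n+O_{r,\eps}(1)$. Both the optimal bandwidth and the optimal I/O are within a factor $20$ of the cut-set bound once $\ell\ge 12r(1+\log_q(n/r))$, a threshold that is best possible up to an absolute constant. Finally, the optimal bandwidth is
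\[
\Theta_\eps\Bigl(n\Bigl(1+\log_q\frac nr+\frac\ell r\Bigr)\Bigr),
\]
except possibly when $q<n^\eps$, $r>n^{1-\eps}$ and $n^{1-\eps}<\ell<12n$ all hold. That range remains open.
\end{abstract}

\tableofcontents

\section{Introduction}

An $(n,k,\ell)$ MDS array code over $\F_q$ stores $\ell$ symbols at each of $n$ nodes and survives the loss of any $r=n-k$ of them. When one node is lost, the cost of rebuilding it is measured by the \emph{repair bandwidth}, which counts the symbols sent by the other nodes, and by the \emph{repair I/O}, which counts the symbols they read. The cut-set bound~\cite{DGW} says that the bandwidth is at least $(n-1)\ell/r$. For fixed $r\ge2$, equality forces the \emph{sub-packetization} $\ell$ to be exponential in $n$~\cite{AG}. Open Problem~9 of the survey~\cite{RBS} asks for the trade-off between bandwidth, sub-packetization and field size when equality is not demanded.

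Liu and Wu~\cite{LW} studied the role of the field in this problem. By counting projective points they obtained a lower bound that depends on $q$, and they attained it with long two-parity codes. Wu~\cite{WuA} then sharpened the bound to
\begin{equation}\label{eq:wu}
\ell(n-1)-(r-1)\frac{q^\ell-1}{q-1}
\end{equation}
and attained it for certain larger $r$. Equality in~\eqref{eq:wu} requires $n>q^{\ell-1}$, so these results concern codes whose nodes are essentially as small as the MDS property permits. They leave open how far the influence of the counting obstruction extends. For the much shorter codes that make up most of the parameter space, Wu asked what else might govern the optimum~\cite[Section~5]{WuA}.

The same count also shows, at every length, that the average helper sends at least $\log_q((n-1)/r)$ symbols. We call this the \emph{counting bound}. It crosses the cut-set bound near
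\[
\ell=r\log_q(n/r).
\]
Each of the two bounds looks at one failed node only, and neither accounts for the fact that one code must serve all $n$ failures. We show that this requirement nevertheless costs little. In the ranges stated below, the counting bound gives the leading term of the optimum well below the crossing point, and the cut-set bound gives it well above. Outside one explicit range of parameters, the two bounds and the trivial bound $k$ determine the optimum up to a constant factor.

\subsection{Main Results}

Throughout the paper, $q$ is a prime power and
\[
2\le r\le n/2,\qquad n\le q^\ell.
\]
The second condition guarantees that an MDS array code exists. Let $\beta^*$ and $\gamma^*$ be the least worst-case repair bandwidth and the least worst-case repair I/O, under linear exact repair, among all $(n,n-r,\ell)$ MDS array codes over $\F_q$. Then $\beta^*\le\gamma^*\le(n-1)\ell$. Put
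\[
h_0:=\lceil\log_q(n+r)\rceil,\qquad \Lambda:=1+\log_q(n/r),
\]
and note that $h_0<\log_qn+2$. The known lower bounds, recalled in Proposition~\ref{prop:lower}, give
\begin{equation}\label{eq:lower}
\beta^*\ge(n-1)\max\Bigl\{\log_q\frac{n-1}{r},\ \frac\ell r\Bigr\}
\qquad\text{and}\qquad
\beta^*\ge\frac n8\Bigl(\Lambda+\frac\ell r\Bigr).
\end{equation}
They hold node by node, so all our results also apply to the average repair cost.

In the first theorem, the logarithmic term has coefficient exactly one.

\begin{theorem}\label{thm:count}
Assume that $\ell\ge2h_0$. Then
\begin{align}
\gamma^*&\le(n-1)\Bigl(h_0+\frac{12\ell}{r}\Bigr),\label{eq:io}\\
\beta^*&\le(n-1)\Bigl(\log_q\frac nr+\log_q\frac{\ell}{h_0}+6+\frac{12\ell}{r}\Bigr).\label{eq:bw}
\end{align}
\end{theorem}

In the second, the cut-set term has coefficient arbitrarily close to one, while the coefficient of the logarithm is an absolute constant.

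\begin{theorem}\label{thm:cut}
For every $r\ge2$ and $\eps>0$ there is a constant $c(r,\eps)$, independent of $q$, $n$ and $\ell$, such that
\[
\beta^*\le(n-1)\Bigl((1+\eps)\frac\ell r+50\log_qn+c(r,\eps)\Bigr).
\]
In particular, $\beta^*\le(1+\eps)(n-1)\ell/r$ whenever $\ell\ge100\,r\eps^{-1}\log_qn+2r\eps^{-1}c(r,\eps/2)$.
\end{theorem}

Comparing these estimates with~\eqref{eq:lower} gives the following asymptotics.

\begin{corollary}\label{cor:asymp}
Fix $q$, let $n\to\infty$, and assume that $\ell\ge2h_0$.
\begin{enumerate}[label=(\arabic*)]
\item Suppose that $r\le n^{1-\eps}$ for a fixed $\eps>0$, that $\ell\le n^{o(1)}$, and that $\ell=o(r\log n)$. Then
\[
\beta^*=(1+o(1))\,n\log_q(n/r).
\]
If moreover $r\le n^{o(1)}$, the same formula holds for $\gamma^*$.
\item Suppose that $r$ is fixed. Let $A$ be the larger and $B$ the smaller of $\log_qn$ and $\ell/r$. Then, uniformly in $\ell$,
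\[
(1-o(1))A\le\beta^*/n\le(1+o(1))A+50B.
\]
\end{enumerate}
\end{corollary}

When $r$ is proportional to $n$, the counting bound permits a bounded number of bits per helper. Codes that treat symbols of a field of size at least $n$ as indivisible need about $\log_2n$ bits. The next theorem removes this loss, even for repair I/O, while keeping the MDS property exactly.

\begin{theorem}\label{thm:ag}
Assume that $\ell\ge12r\Lambda$. Then $\beta^*\le\gamma^*\le20(n-1)\ell/r$.
\end{theorem}

By~\eqref{eq:lower}, the conclusion forces $\ell\ge r\Lambda/160$, so the threshold has the right order for all $q$, $n$ and $r$. For example, at any fixed rate in $[1/2,1)$ there are binary MDS array codes with $\Theta(n)$ bits per node in which every node is rebuilt by reading $O(n)$ bits in total.

Our last result answers the open problem of~\cite{RBS} up to a constant factor, for linear repair and rate at least $1/2$, outside one range of parameters.

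\begin{theorem}\label{thm:order}
There is an absolute constant $C$ with the following property. Let $0<\eps<1$, and assume at least one of
\[
\text{\rm(a) }r\le n^{1-\eps},\qquad
\text{\rm(b) }q\ge n^{\eps},\qquad
\text{\rm(c) }\ell\ge12r\Lambda,\qquad
\text{\rm(d) }\ell\le n^{1-\eps}.
\]
Then
\[
\frac n8\Bigl(1+\log_q\frac nr+\frac\ell r\Bigr)\le\beta^*\le\frac{Cn}{\eps^2}\Bigl(1+\log_q\frac nr+\frac\ell r\Bigr).
\]
Under {\rm(a)}, {\rm(b)} or {\rm(c)}, the same bounds hold for $\gamma^*$.
\end{theorem}

Since $r\Lambda\le r\log_2(2n/r)\le n$, condition (c) holds whenever $\ell\ge12n$.

Section~\ref{sec:count} proves Theorem~\ref{thm:count}. Section~\ref{sec:cut} proves Theorem~\ref{thm:cut} and Corollary~\ref{cor:asymp}. Section~\ref{sec:large} proves Theorems~\ref{thm:ag} and~\ref{thm:order}. We have not optimized the constants. All bounds concern total cost, and a few helpers may send their entire contents. The arguments in Subsection~\ref{sub:ag} and Appendix~\ref{app:rs} are existence proofs.

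\subsection{Prior and Related Work}

We prove no new lower bound. The logarithmic counting bound goes back to Guruswami and Wootters~\cite{GW} for scalar MDS codes, and was refined by Dau and Milenkovic~\cite{DM}. Both papers attain it with full-length Reed--Solomon codes whose redundancy is a power of $q$. Its array-code forms appear in~\cite{LW,WuA,ZLH2}. Zhang, Li and Hu~\cite{ZLH2} also derive Griesmer and linear-programming bounds for a single repair instance. For $(r,\ell)=(2,2)$, the optimal costs are known exactly by~\cite{ZLH1,WuB}. Those results show that the maximum of the counting and cut-set bounds is not always asymptotically exact.

Our codes use the piggybacking principle of Rashmi, Shah and Ramchandran~\cite{RSR}: a triangular modification of several MDS codes is again MDS. In the usual designs, the number of layers times the number of groups of nodes is at most about $r$. This leads to downloading a fraction of order $r^{-1/2}$ of the data, as in~\cite{SG}. See~\cite{SJD} for recent work on piggybacking. In our first construction, the numbers of layers and groups are constrained through their sum.

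Rawat, Tamo, Guruswami and Efremenko~\cite{RTGE} come within a factor $1+1/\tau$ of the cut-set bound with $\ell=r^\tau$ over a sufficiently large field. Li, Liu and Tang~\cite{LLT} give near-optimal codes over smaller fields. We borrow from these works the device of splitting the nodes into groups and paying in full inside the group of the failed node. When their codes are written over a fixed field, a factor $1+\eps$ costs a multiple of $\log_qn$ that is exponential in $1/\eps$. The multiple in Theorem~\ref{thm:cut} is linear in $1/\eps$. Our use of subfields of distinct prime degrees is inspired by Tamo, Ye and Barg~\cite{TYB}.

Three further ingredients have precedents. The polynomials in the proof of~\eqref{eq:bw} are those used by Mardia, Bartan and Wootters~\cite{MBW} to repair several erasures of a Reed--Solomon code. Appendix~\ref{app:rs} follows the probabilistic argument of Berman, Buzaglo, Dor, Shany and Tamo~\cite{BBD}. Algebraic geometry codes were repaired over small fields by Jin, Luo and Xing~\cite{JLX}. Such codes are in general not MDS, and in Theorem~\ref{thm:ag} they supply only part of the parity checks of an MDS code.

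\section{Linear Exact Repair and Its Dual Formulation}

\subsection{MDS Array Codes and Linear Exact Repair}

We use the model of~\cite{LW}, and write $[m]=\{1,\dots,m\}$. An $(n,n-r,\ell)$ MDS array code over $\F_q$ is the kernel of a matrix $[H_1\ \cdots\ H_n]$ with blocks $H_j\in\F_q^{r\ell\times\ell}$, any $r$ of which form an invertible matrix. A repair scheme for node $i$ is a matrix $M\in\F_q^{\ell\times r\ell}$ with $MH_i$ invertible. Its bandwidth is $\sum_{j\ne i}\rank(MH_j)$. Its I/O is the total number of nonzero columns in the matrices $MH_j$, $j\ne i$. The cost of a node is the least cost of a scheme for it, and the worst-case cost of a code is the largest cost of a node.

\subsection{A Dual Formulation}

It is convenient to work in the space of parity checks. Dimensions are over $\F_q$ unless another field is named.

\begin{definition}
A \emph{system of size $\ell$} consists of $\F_q$-spaces $\U$ and $N$, of dimensions $r\ell$ and $\ell$, and linear maps $\Phi_1,\dots,\Phi_n:\U\to N$, any $r$ of which have zero common kernel.
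\end{definition}

Choose a basis of $\U$ and, separately for each $j$, a basis $\mathcal B_j$ of $N$. Writing $\Phi_j(x)=xH_j$ in these bases gives an MDS array code, and every such code arises in this way. If the rows of $M$ span $D\le\U$, then $\rank(MH_j)=\dim\Phi_j(D)$. The number of nonzero columns of $MH_j$ is the least number of members of $\mathcal B_j$ whose span contains $\Phi_j(D)$.

We say that a subspace $D\le\U$ \emph{repairs node $i$} if $\Phi_i(D)=N$. We allow $\dim D>\ell$, because passing to an $\ell$-dimensional subspace that still maps onto $N$ increases neither cost.

For an extension $K$ of $\F_q$ with distinct elements $\mu_1,\dots,\mu_n$, the maps $F\mapsto F(\mu_j)$ on $K[X]_{<r}$ form a system, which we denote by $\RS(K)$. Systems are combined by the principle of~\cite{RSR}.

\begin{lemma}\label{lem:piggy}
Let $(\U,N,\Phi_j)$ and $(\U',N',\Phi'_j)$ be systems, and let $\Psi_j:\U\to N'$ be arbitrary $\F_q$-linear maps. Then the maps
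\[
(x,x')\longmapsto\bigl(\Phi_j(x),\ \Phi'_j(x')+\Psi_j(x)\bigr)
\]
form a system.
\end{lemma}

\begin{proof}
If $r$ of the maps vanish at $(x,x')$, their first components give $x=0$. Their second components then give $x'=0$.
\end{proof}

A partition of $[n]$ into $m$ groups, some possibly empty, is \emph{balanced} if every group has at most $\lceil n/m\rceil$ members. Each node then shares its group with at most $(n-1)/m$ others.

For a subset $S$ of a finite extension of $\F_q$, put $w_S(X):=\prod_{z\in S}(X-z)$. If $S$ is an $\F_q$-subspace, then $w_S$ has the form $\sum_tc_tX^{q^t}$ with $c_0\ne0$.

\subsection{The Lower Bounds}

The following bounds are known or immediate from known arguments~\cite{DGW,GW,DM,WuA,ZLH2}. We include the short proof.

\begin{proposition}\label{prop:lower}
For every integer $h$ with $1\le h\le\ell$, every repair scheme has bandwidth at least each of
\[
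(n-1)\frac\ell r,\qquad (n-1)\log_q\frac{n-1}r,\qquad h(n-1)-(r-1)\frac{q^h-1}{q-1}.
\]
Consequently~\eqref{eq:lower} holds.
\end{proposition}

\begin{proof}
Let $D$ have dimension $\ell$ and repair node $i$. Put $b_j=\dim\Phi_j(D)$ and $\beta=\sum_{j\ne i}b_j$. Any $r$ of the maps are jointly injective on $D$, so any $r$ of the $b_j$ sum to at least $\ell$. Averaging gives the first bound.

Every nonzero vector lies in at most $r-1$ kernels. Hence
\[
\sum_{j\ne i}(q^{\ell-b_j}-1)\le(r-1)(q^\ell-1).
\]
As $n\le q^\ell$, this gives $\sum_{j\ne i}q^{-b_j}\le r$, and convexity gives the second bound.

For the third, take $D'\le D$ of dimension $h$ and put $t_j=\dim(D'\cap\ker\Phi_j)$. Then $b_j\ge h-t_j$, and the same count inside $D'$ gives
\[
\sum_{j\ne i}t_j\le\sum_{j\ne i}\frac{q^{t_j}-1}{q-1}\le(r-1)\frac{q^h-1}{q-1}.
\]

Finally, $h=1$ gives $\beta\ge n-r$, so $2\beta\ge n$. The first two bounds give $\beta\ge n\ell/(2r)$ and $\beta\ge\frac n2(\log_q(n/r)-1)$. Adding these three inequalities yields $4\beta\ge\frac n2(\Lambda+\ell/r)$.
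\end{proof}

\section{Approaching the Counting Bound}\label{sec:count}

\subsection{The Chain Construction}

We stack $a$ Reed--Solomon layers on top of an arbitrary system, called the tail. Each layer passes its values at two auxiliary points downwards, one to the next layer and one to the tail. The auxiliary points depend on the group of the node.

\begin{construction}\label{con:chain}
Let $a,m\ge1$ and $K=\F_{q^h}$. Choose pairwise distinct elements
\[
\mu_1,\dots,\mu_n,\qquad z_t,\ z'_t\quad(1\le t\le m+a-1)
\]
of $K$, and let $Z$ be the set of all $z_t$ and $z'_t$. For $g\in[m]$ and $s\in[a]$, put
\[
T_{g,s}:=\{z_{g+s-1},z'_{g+s-1}\},\qquad T_g:=\bigcup_{s\in[a]}T_{g,s}.
\]
Let $G_1,\dots,G_m$ be a balanced partition of $[n]$. Let $(\U',N',\Phi'_j)$ be a system, let $Y\le N'$ have dimension at most $(a+1)h$, and fix an $\F_q$-linear surjection $\pi:K^{a+1}\to Y$.

Set $\U=(K[X]_{<r})^a\oplus\U'$ and $N=K^a\oplus N'$. For $j\in G_g$, define $\Phi_j(F_1,\dots,F_a,x)=(y_1,\dots,y_a,y')$ by
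\begin{align*}
y_1&=F_1(\mu_j),\\
y_{s+1}&=F_{s+1}(\mu_j)+F_s(z_{g+s-1})\qquad(1\le s<a),\\
y'&=\Phi'_j(x)+\pi\bigl(F_a(z_{g+a-1}),\,F_1(z'_g),\,F_2(z'_{g+1}),\dots,F_a(z'_{g+a-1})\bigr).
\end{align*}
\end{construction}

By Lemma~\ref{lem:piggy}, this is a system. The sets $T_{g,s}$ are pairwise disjoint when either $g$ or $s$ is held fixed.

To repair a node, we place a multiple of one polynomial $f$ in every layer. The multipliers switch off the auxiliary points of all other groups. Nodes in those groups then see a single value of $f$, while the failed node sees $2a+1$ values. For a space $V$ of polynomials, write $V(\mu)=\{f(\mu):f\in V\}$.

\begin{lemma}\label{lem:chain}
Let $i\in G_g$, let $u_1,\dots,u_a\in K[X]$, and let $V\le K[X]$ be an $\F_q$-subspace. Assume that:
\begin{enumerate}[label=(\arabic*)]
\item for all $f\in V$ and $s\in[a]$, the product $u_sf$ has degree less than $r$ and vanishes on $T_{g',s}$ for every $g'\ne g$;
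\item $u_s$ has no zero in $T_{g,s}$ for each $s\in[a]$, and $u_1(\mu_i)\ne0$;
\item evaluation maps $V$ onto the space of all functions $T_g\cup\{\mu_i\}\to K$.
\end{enumerate}
Put $D=\{(u_1f,\dots,u_af,0):f\in V\}$. Then $\Phi_j(D)\le K^a\oplus Y$ for all $j$, with equality for $j=i$. Moreover,
\begin{equation}\label{eq:line}
\Phi_j(D)=V(\mu_j)\cdot\bigl(u_1(\mu_j),\dots,u_a(\mu_j),0\bigr)\qquad(j\notin G_g).
\end{equation}
\end{lemma}

\begin{proof}
The inclusion is clear. If $j\notin G_g$, all auxiliary values in $\Phi_j$ vanish by (1), which proves~\eqref{eq:line}.

At node $i$, condition (3) lets us prescribe the relevant values of $f$ independently, and by (2) their coefficients below are nonzero. Choose $f(\mu_i)$ to obtain any given $y_1$. For $s<a$, choose $f(z_{g+s-1})$ to obtain any given $y_{s+1}$. The remaining $a+1$ values of $f$ make the argument of $\pi$ arbitrary.
\end{proof}

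The \emph{standard multipliers} for $G_g$ are
\[
u_s=\prod_{g'\ne g}w_{T_{g',s}}\qquad(s\in[a]).
\]
They have degree $2(m-1)$, and they satisfy (2) and the vanishing requirement in (1).

To reach a prescribed size $\ell\ge2h$, we use the \emph{standard tail}. Put
\begin{equation}\label{eq:a}
a=\Bigl\lceil\frac{\ell/h-1}2\Bigr\rceil,\qquad\text{so that}\qquad a\ge1,\quad 2a<\frac\ell h+1,\quad h\le\ell-ah\le(a+1)h.
\end{equation}
Take $\RS(\F_{q^{\ell-ah}})$ as the tail and let $Y=N'$. The system then has size $\ell$, and the space $D$ of Lemma~\ref{lem:chain} repairs node $i$. With the standard multipliers we obtain the following.

\begin{corollary}\label{cor:chain}
Let $\ell\ge2h$, and use Construction~\ref{con:chain} with the standard tail. Suppose that for every node $i$ there is a space $V_i$ of polynomials of degree less than $r-2(m-1)$ that satisfies Lemma~\ref{lem:chain}(3) and has $\dim V_i(\mu_j)\le b$ for all $j\ne i$. Then
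\[
\beta^*\le(n-1)(b+\ell/m).
\]
\end{corollary}

\begin{proof}
Helpers outside the group of $i$ send at most $b$ symbols by~\eqref{eq:line}. At most $(n-1)/m$ other helpers send at most $\ell$ symbols each.
\end{proof}

\subsection{Repair I/O}

By~\eqref{eq:line}, a helper outside the failed group uses one $K$-line of $K^a$. To control I/O, we arrange that only $a$ lines occur at each helper and that they are independent. The basis at that helper can then be adapted to all of them, as in the choice of column points in~\cite{LW}.

\begin{proof}[Proof of~\eqref{eq:io}]
The bound is trivial for $r\le12$, so let $r\ge13$. Put
\[
h=\max\{h_0,\lceil3\ell/r\rceil\},\qquad m=\lceil r/9\rceil.
\]
If $h>h_0$, then $h\le2(h-1)<6\ell/r$. Thus $\ell\ge2h$ in all cases, and we use the standard tail. By~\eqref{eq:a} we have $2a<r/3+1$, and therefore
\begin{equation}\label{eq:room}
4m+2a-2<\frac{7r+23}9\le r,\qquad 2(m+a-1)+a<\frac{13r+23}{18}\le r.
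\end{equation}
Choose $Z\subseteq K$ arbitrarily. We choose the $\mu_j$ below.

Let $c(g)\in[a]$ be the residue of $g$ modulo $a$. For $\kappa\in K$, define an $a\times a$ polynomial matrix $U_\kappa$ by
\[
(U_\kappa)_{c,s}=\prod_{g:\,c(g)\ne c}w_{T_{g,s}}+\kappa\,\delta_{c,s}\prod_{g\in[m]}w_{T_{g,s}}.
\]
For $\mu\in K\setminus Z$, the product $(U_\kappa(\mu))_{1,1}\det U_\kappa(\mu)$ is a polynomial in $\kappa$ of degree exactly $a+1$. It thus vanishes for fewer than $(a+1)|K|$ pairs $(\kappa,\mu)$. Fix $\kappa$ for which it vanishes for at most $a$ values of $\mu$. Since $|K|\ge n+r$, inequality~\eqref{eq:room} lets us choose $\mu_1,\dots,\mu_n\in K\setminus Z$ avoiding these values.

For $i\in G_g$ with $c=c(g)$, take
\[
u_s=(U_\kappa)_{c,s},\qquad V=y\cdot K[X]_{\le2a},\qquad y=\prod_{g'\ne g,\ c(g')=c}w_{T_{g'}}.
\]
We check the hypotheses of Lemma~\ref{lem:chain}. We have $\deg u_s\le2m$ and $\deg y\le2a(\lceil m/a\rceil-1)\le2(m-1)$, so the degree condition follows from~\eqref{eq:room}. Let $g'\ne g$. If $c(g')\ne c$, then $u_s$ vanishes on $T_{g',s}$, and otherwise $y$ does. This proves (1).

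On $T_{g,s}$, the first term of $u_s$ is nonzero and the second vanishes. Also $u_1(\mu_i)\ne0$: for $c=1$ this follows from the choice of $\mu_i$, and for $c\ne1$ it follows from $\mu_i\notin Z$. This proves (2). Distinct indices with the same residue differ by at least $a$, so their sets $T_g$ are disjoint. Hence $y$ has no zero in $T_g\cup\{\mu_i\}$, and interpolation gives (3).

For each $j$, the $K$-lines spanned by the rows of $U_\kappa(\mu_j)$ form a direct decomposition of $K^a$. Let $\mathcal B_j$ consist of an $\F_q$-basis of each line and a basis of $N'$. By~\eqref{eq:line}, a helper outside $G_g$ reads at most $h$ symbols. Therefore
\[
\frac{\gamma^*}{n-1}\le h+\frac\ell m\le h_0+\frac{3\ell}r+\frac{9\ell}r.\qedhere
\]
\end{proof}

\begin{remark}
For $\ell\ge2h_0$, Proposition~\ref{prop:lower} and~\eqref{eq:io} give
\[
h_0(n-1)-(r-1)\frac{q^{h_0}-1}{q-1}\le\beta^*\le\gamma^*\le h_0(n-1)+\frac{12(n-1)\ell}r.
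\]
The left side is~\eqref{eq:wu} with $h_0$ in place of $\ell$. Fix $r$, $h$ and $\ell\ge2h$, and let $q\to\infty$ with $n/q^{h-1}\to\infty$ and $n\le q^h-r$. Both optimal costs per helper then lie between $h-o(1)$ and $h+12\ell/r$. Thus, when $r$ is large compared with $\ell$, projective counting still governs repair at these much shorter lengths.
\end{remark}

\subsection{Repair Bandwidth}

We next shrink the spaces $V(\mu_j)$ by means of a subspace polynomial, as in~\cite{DM,MBW}.

\begin{proof}[Proof of~\eqref{eq:bw}]
Put $h=h_0$ and $\rho=rh/(8\ell)$. Since $h<\log_qn+2$,
\[
h+1-\log_q\rho\le\log_q(n/r)+\log_q(\ell/h)+6.
\]
It therefore suffices to prove $\beta^*\le(n-1)(h+1-\log_q\rho+12\ell/r)$. For $\rho<1$ this follows from~\eqref{eq:io}.

Let $\rho\ge1$, and put $t=\lfloor\log_q\rho\rfloor<h$ and $m=\lceil r/4\rceil$. Use the standard tail. Then
\[
e:=2a+1\le2\ell/h\le r/4,\qquad 2(m-1)<r/2.
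\]
Thus $|Z|<r$, and $K$ has room for all the points. Let $L=w_W$ for a $t$-dimensional subspace $W\le K$. For $i\in G_g$, put $S=T_g\cup\{\mu_i\}$ and
\[
V_i=\bigl\{L(w_Sf)/w_S:\ f\in K[X]_{<e}\bigr\}.
\]
This is an $\F_q$-space of polynomials of degree less than $2eq^t\le r/2$. At $z\in S$, the displayed polynomial takes the value $c_0f(z)$, where $c_0\ne0$ is the linear coefficient of $L$. Hence Lemma~\ref{lem:chain}(3) holds. For $j\ne i$, the space $V_i(\mu_j)$ lies in $L(K)/w_S(\mu_j)$, which has dimension $h-t$. Corollary~\ref{cor:chain} gives $\beta^*\le(n-1)(h-t+4\ell/r)$, as required.
\end{proof}

\section{Approaching the Cut-Set Bound}\label{sec:cut}

The chain has fewer than $r$ groups, so the group of the failed node can by itself cost as much as the cut-set bound. We now build a tail with arbitrarily many groups by using field automorphisms. The groups impose only a divisibility condition on the degree of the field, and meeting that condition costs an additive constant.

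\subsection{A Frobenius-Twisted Tail}

\begin{lemma}\label{lem:frob}
Let $p_1,\dots,p_M\ge r$ be distinct primes with product $\Pi$. Let $K=\F_{q^h}$, where $\Pi\mid h$ and $q^h\ge n$. For every $B\ge1$ there is a system with $N=(K^r)^B$ such that each node $i$ has a subspace $D_i\le\U$ with the following properties:
\begin{enumerate}[label=(\arabic*)]
\item $\Phi_i(D_i)$ projects onto the last $B-1$ blocks of $N$;
\item $\sum_{j\ne i}\dim\Phi_j(D_i)\le(n-1)Bh(1+r/M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $g\in[M]$, choose $\lambda_g\in K$ of degree $p_g$ over $\F_q$, and put
\[
\mathbf v_g=(1,\lambda_g,\dots,\lambda_g^{r-1}),\qquad \sigma_g(x)=x^{q^{\Pi/p_g}}.
\]
Let $\sigma_g$ act on vectors coordinatewise. It fixes $\mathbf v_{g'}$ for $g'\ne g$. The elements $\sigma_g^t(\lambda_g)$, $0\le t<r$, are distinct, so the vectors $\sigma_g^t(\mathbf v_g)$ form a Vandermonde basis of $K^r$. Define an $\F_q$-linear map on $(K[X]_{<r})^r$ by
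\[
\Psi_g\Bigl(\sum_{t<r}\mathbf a_tX^t\Bigr)=\sum_{t<r}\sigma_g^t(\mathbf a_t)\qquad(\mathbf a_t\in K^r).
\]
For $f\in K[X]_{<r}$, it follows that $\Psi_{g'}(f\mathbf v_g)\in K\mathbf v_g$ whenever $g'\ne g$. It also follows that $f\mapsto\Psi_g(f\mathbf v_g)$ is a bijection onto $K^r$.

Take a balanced partition $G'_1,\dots,G'_M$ and distinct $\mu_1,\dots,\mu_n\in K$. For $j\in G'_g$ and $\mathbf F_1,\dots,\mathbf F_B\in(K[X]_{<r})^r$, set
\[
\Phi_j(\mathbf F_1,\dots,\mathbf F_B)=\bigl(\mathbf F_s(\mu_j)+\Psi_g(\mathbf F_{s-1})\bigr)_{s=1}^B,\qquad \mathbf F_0:=0.
\]
This is a system by Lemma~\ref{lem:piggy}. For $i\in G'_g$, let
\[
D_i=\{(f_1\mathbf v_g,\dots,f_B\mathbf v_g):f_s\in K[X]_{<r}\}.
\]
Setting $f_B=0$ and choosing $f_{B-1},\dots,f_1$ in turn, we can prescribe blocks $B,\dots,2$ at node $i$. This proves (1). For $j\notin G'_g$ we have $\Phi_j(D_i)\le(K\mathbf v_g)^B$, a space of dimension $Bh$. The remaining helpers, at most $(n-1)/M$ in number, contribute at most $Brh$ each. This proves (2).
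\end{proof}

\subsection{Repairing the First Block}

The lemma leaves one block of $rh$ symbols unrepaired. A chain placed above the system recovers that block at a cost of $O(h)$ symbols per helper.

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Put $M=\lceil r/\eps\rceil$, let $\Pi$ be the product of the first $M$ primes that are at least $r$, and let $h$ be the least multiple of $\Pi$ with $h\ge h_0$. We show that
\begin{equation}\label{eq:goal}
\beta^*\le(n-1)\bigl((1+\eps)\ell/r+50h\bigr).
\end{equation}
Since $h<\log_qn+2+\Pi$, this proves the first assertion with $c(r,\eps)=50(\Pi+2)$. The second follows on replacing $\eps$ by $\eps/2$.

Put $a=\lfloor r/4\rfloor$. Suppose first that $\ell<9ah+(r+1)h$, so that $\ell<4rh$. If $\ell<2h_0$, then~\eqref{eq:goal} is trivial. Otherwise~\eqref{eq:io} gives $\beta^*/(n-1)\le\ell/r+45h$.

In the remaining case, write
\[
\ell=9ah+Brh+h',\qquad B\ge1,\quad h\le h'<(r+1)h.
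\]
Let $(\U',N',\Phi'_j)$ be the direct sum of the system of Lemma~\ref{lem:frob} and $\RS(\F_{q^{h'}})$. Let $Y\le N'$ be the sum of the first block and the Reed--Solomon coordinate, so that $\dim Y<(2r+1)h$. For each $i$, the lemma provides $D'_i\le\U'$ with
\[
\Phi'_i(D'_i)+Y=N',\qquad \sum_{j\ne i}\dim\Phi'_j(D'_i)\le(n-1)(1+\eps)\ell/r.
\]

If $r\le3$, then $a=0$ and this system already has size $\ell$. Adjoin to $D'_i$ preimages under $\Phi'_i$ of a basis of $Y$. The resulting space repairs node $i$, and each helper sends fewer than $7h$ additional symbols.

If $r\ge4$, use this system as the tail in Construction~\ref{con:chain}, with $a$ layers over $\F_{q^{9h}}$ and $m=\lceil r/4\rceil$ groups. This is permitted because
\[
\dim Y\le9rh/4\le9(a+1)h,\qquad |Z|=2(m-1)+2a<r.
\]
Apply Lemma~\ref{lem:chain} with the standard multipliers and with all polynomials of degree at most $2a$ as $V$. The products have degree at most $2(m-1)+2a<r$. We obtain a space $D$ with $\Phi_i(D)=\F_{q^{9h}}^a\oplus Y$ and
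\[
\frac1{n-1}\sum_{j\ne i}\dim\Phi_j(D)\le9h+\frac{9ah+\dim Y}m\le27h.
\]
For $x\in\U'$ we have $\Phi_j(0,x)=(0,\Phi'_j(x))$. Hence $D+D'_i$ repairs node $i$. Its bandwidth is at most the sum of the two costs, which proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asymp}]
The lower bounds come from~\eqref{eq:lower}. In (1), we have $\log_q(n/r)\ge\eps\log_qn$, and the other terms in the parentheses of~\eqref{eq:bw} are $o(\log n)$. If $r\le n^{o(1)}$, then $h_0=(1+o(1))\log_q(n/r)$ and~\eqref{eq:io} applies. In (2), use~\eqref{eq:io} when $\ell/r\le\log_qn$. Otherwise use Theorem~\ref{thm:cut} with an arbitrarily small fixed $\eps$, noting that $c(r,\eps)=o(A)$.
\end{proof}

\section{The Large-Redundancy Case}\label{sec:large}

When $r=n^{1-o(1)}$ and $q=n^{o(1)}$, the quantity $h_0$ is much larger than $\Lambda$. We then need large spaces of parity checks whose values at most helpers lie, up to scaling, in a field of size $q^{O(\Lambda)}$.

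\subsection{Large Sub-Packetization}\label{sub:ag}

We take these parity checks from a curve with many rational points. A function on the curve has values in a small field at the rational points, but a single value at a place of large degree carries a constant fraction of a node. The facts about curves that we need are collected in Appendix~\ref{app:curves}.

\begin{proof}[Proof of Theorem~\ref{thm:ag}]
Since $r\Lambda\ge\log_qn$, we have $\ell\ge12\log_qn$. Also $\ell\ge24$, so $\ell\ge2h_0$. If $r<48$, then $h_0<\Lambda+\log_q(2r)\le8\Lambda\le\ell/r$, and~\eqref{eq:io} suffices. Assume from now on that $r\ge48$.

\smallskip\noindent\textbf{Parameters.}
Put $e=\lfloor r/3\rfloor$ and $m=\lfloor e/4\rfloor\ge r/16$. Let $b$ be the least even integer with $b\ge\ell/(2e)$. Set $Q=q^b$, $E=\F_{Q^e}$ and $\ell'=\ell-eb$. Using $\ell\ge12r$, we obtain
\[
\ell/4\le\ell'\le\ell/2\le eb,\qquad 2b\le4\ell/r.
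\]
Furthermore,
\begin{equation}\label{eq:E}
|E|\ge q^{6r\Lambda}\ge(2n/r)^{6r}>1+r\binom nr.
\end{equation}
We have $b/2\ge9\Lambda$, and so $\sqrt Q\ge256qn/r$. Lemma~\ref{lem:curve} gives a curve over $\F_Q$ with distinct rational points $P_0,\dots,P_n$ and genus $\gen\le4qn/\sqrt Q\le r/64$. As $e\ge4\gen+3$, the curve has a place of degree $e$. Let $\theta_1,\dots,\theta_{2m}$ be distinct $E$-points above this place. Fix a balanced partition $G_1,\dots,G_m$.

\smallskip\noindent\textbf{The system.}
Let $R=\mathcal L((r-1)P_0)\otimes_{\F_Q}E$, so that $\dim_ER\le r$. For $\kappa\in E$ and $j\in G_g$, define
\[
\varphi_j(F)=F(P_j)+\kappa F(\theta_{2g-1})\qquad(F\in R).
\]
Fix $J\subseteq[n]$ with $|J|=r$. A nonzero $F\in R$ has at most $r-1$ zeros, so $(\varphi_j)_{j\in J}$ is injective when $\kappa=0$. Some maximal minor of this map is therefore a nonzero polynomial in $\kappa$ of degree at most $r$. By~\eqref{eq:E}, we can fix $\kappa\ne0$ for which the map is injective for every $J$.

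If $\dim_ER<r$, adjoin a basis vector $v$ and choose $(\varphi_j(v))_j\in E^n$ so that, for every $J$, its restriction to $J$ lies outside the image of the old space. This excludes $\binom nr<|E|$ proper subspaces, which cannot cover $E^n$. By repeating this step, we extend the $\varphi_j$ to a space $\widehat R\supseteq R$ of $E$-dimension $r$ on which they form a system.

Extend $F\mapsto F(\theta_{2g})$ arbitrarily to a linear map $\psi_g:\widehat R\to E$. Let $\Phi'_j$ be the maps of $\RS(\F_{q^{\ell'}})$, and fix an $\F_q$-linear surjection $\pi:E\to\F_{q^{\ell'}}$. By Lemma~\ref{lem:piggy}, the maps
\[
\Phi_j(F,x)=\bigl(\varphi_j(F),\ \Phi'_j(x)+\pi(\psi_g(F))\bigr)\qquad(j\in G_g)
\]
form a system of size $\ell$.

\smallskip\noindent\textbf{The multipliers.}
For each $s\in[2m]$, choose $u_s$ independently and uniformly among the elements of $\mathcal L((2m+2\gen)P_0)\otimes E$ with $u_s(\theta_t)=\delta_{s,t}$ for all $t\in[2m]$. For each $j\in[n]$, evaluation of this Riemann--Roch space at $\theta_1,\dots,\theta_{2m},P_j$ is surjective. Thus $u_1(P_j),\dots,u_{2m}(P_j)$ are independent uniform elements of $E$. They are linearly dependent over $\F_Q$ with probability less than
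\[
Q^{2m-e}\le Q^{-e/2}\le q^{-\ell/4}<1/n.
\]
Fix a choice for which they are linearly independent for every $j\in[n]$. Let $\mathcal B_j$ contain an $\F_q$-basis of each of the spaces $\F_Qu_s(P_j)\times\{0\}$.

\smallskip\noindent\textbf{The repair schemes.}
For $i\in G_g$, put $V=\mathcal L((e+2\gen)P_0-P_i)$, taken over $\F_Q$, and
\[
D=\{(u_{2g-1}f_1+u_{2g}f_2,\ 0):f_1,f_2\in V\}.
\]
The first coordinate lies in $R$, because $2m+e+4\gen<r$. At node $i$, the displayed element has image
\[
\bigl(\kappa f_1(\theta_{2g-1}),\ \pi(f_2(\theta_{2g}))\bigr).
\]
By Riemann--Roch, $V$ maps onto the residue field of the place of degree $e$. Hence $V(\theta_s)=E$ for each $s$, and $D$ repairs node $i$.

If $j\in G_{g'}$ with $g'\ne g$, both multipliers vanish at $\theta_{2g'-1}$ and $\theta_{2g'}$. Thus
\[
\Phi_j(D)\le\bigl(\F_Qu_{2g-1}(P_j)+\F_Qu_{2g}(P_j)\bigr)\times\{0\},
\]
and node $j$ reads at most $2b$ symbols. Therefore $\gamma^*/(n-1)\le2b+\ell/m\le20\ell/r$.
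\end{proof}

\subsection{Small Sub-Packetization}

For small $\ell$, inequality~\eqref{eq:E} is unavailable. We return to the chain and take $V$ from a BCH-type subfield subcode.

\begin{proposition}\label{prop:bch}
Let $0<\eps<1$, and assume that $4h_0\le\ell\le n^{1-\eps}$. Then $\beta^*=O(\eps^{-2}n(\Lambda+\ell/r))$, with an absolute implied constant.
\end{proposition}

\begin{proof}
Put
\[
\lambda=\lceil\log_q(24qn/r)\rceil\le7\Lambda,\qquad b=\lceil4/\eps\rceil\lambda,\qquad Q=q^b,\qquad d=q^{b-\lambda}\ge Q^{1-\eps/4}.
\]
If $Q>n^{\eps/4}$, then $h_0<4b/\eps+2$, and~\eqref{eq:io} suffices. Assume that $Q\le n^{\eps/4}$, and write $h_0=bt+s$ with $t\ge1$ and $0\le s<b$. Since $Q^t>n/Q$ and $n^{\eps/4}\ge q^\lambda\ge48n/r$, we have
\begin{equation}\label{eq:bchroom}
d^t\ge n^{1-\eps/2}\ge4\ell,\qquad r\ge48\ell.
\end{equation}

\smallskip\noindent\textbf{The evaluation set.}
Let $K_0=\F_{Q^t}$, and let $K=K_0(\eta)$ be its quadratic extension. The degree $h=2bt$ of $K$ over $\F_q$ satisfies $h_0\le h\le2h_0$, so $\ell\ge2h$. Choose an $\F_q$-subspace $I$ of codimension $s$ in $K$ that contains $K_0$, and put $\psi=w_I$ and $\phi=w_{\psi(K)}$. Then $\phi$ has degree $q^s$, and its derivative $\phi'$ is a nonzero constant.

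Comparing degrees and roots gives $\phi\circ\psi=X^{|K|}-X$. This polynomial commutes with $\psi$ under composition, so $\psi\circ\phi\circ\psi=(X^{|K|}-X)\circ\psi$. Cancelling $\psi$ on the right gives $\psi\circ\phi=X^{|K|}-X$. Hence $\phi(K)\subseteq I$, and equality holds by cardinality. It follows that
\[
\Omega:=\{x\in K:\phi(x)\in K_0\}
\]
is an $\F_q$-space with $q^{h_0}\ge n+r$ elements.

\smallskip\noindent\textbf{Polynomials with values in $\F_Q$.}
Let $\mathcal M$ be the $K_0$-span of the monomials $X^v$, $0\le v<Q^t$, for which all base-$Q$ digits of $v$ are less than $d$. Its members have degree at most $dQ^{t-1}$. As a space of functions on $K_0$, it has $K_0$-dimension $d^t$. It is closed under $f\mapsto f^Q$, which rotates the digits of the exponents.

Choose $Z_0\subseteq K_0$ of size $d^t$ on which evaluation of $\mathcal M$ is bijective. For $x\in Z_0$, let $f_x\in\mathcal M$ equal $1$ at $x$ and $0$ elsewhere on $Z_0$. By uniqueness, $f_x^Q=f_x$ as functions, so $f_x(K_0)\subseteq\F_Q$.

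Use Construction~\ref{con:chain} with the standard tail and $m=\ell$. Then $|Z|\le4\ell\le r/12$. By~\eqref{eq:bchroom}, we may choose $Z\subseteq\Omega$ so that $\phi$ maps it injectively into $Z_0$, and then choose $\mu_1,\dots,\mu_n\in\Omega\setminus Z$. With $\Tr(X)=X+X^Q+\dots+X^{Q^{t-1}}$ and $c\in K_0$, put
\[
\tau_{x,c}=\Tr\bigl(c\,\phi(X-x)\bigr)\quad(x\in\Omega),\qquad
p_{z,c}=f_{\phi(z)}\bigl(\phi(X)\bigr)^2\,\tau_{z,c}\quad(z\in Z).
\]
All these polynomials map $\Omega$ into $\F_Q$. Since $q^{h_0}\le2qn$, their degrees are at most
\[
(2d+1)q^sQ^{t-1}\le3q^{h_0-\lambda}\le r/4.
\]
The polynomial $\tau_{x,c}$ vanishes at $x$ and has derivative $c\phi'$. Hence $p_{z,c}$ vanishes on $Z$, and its derivative is $c\phi'$ at $z$ and $0$ elsewhere on $Z$.

\smallskip\noindent\textbf{The repair schemes.}
Let $V_i^0$ be the $\F_q$-span of the polynomials
\[
\frac{p_{z,c}}{w_Z}\quad(z\in Z,\ c\in K_0),\qquad \frac{w_Z\,\tau_{\mu_i,c}}{X-\mu_i}\quad(c\in K_0),
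\]
and put $V_i=V_i^0+\eta V_i^0$. All degrees are less than $r/2<r-2(m-1)$.

On $Z$, the polynomial $p_{z,c}/w_Z$ equals $c\phi'/w_Z'(z)$ at $z$ and vanishes elsewhere. A polynomial of the second kind vanishes on $Z$ and equals $c\phi'w_Z(\mu_i)$ at $\mu_i$. Since $K=K_0+\eta K_0$, the space $V_i$ realizes every function $Z\cup\{\mu_i\}\to K$.

For $j\ne i$, the values at $\mu_j$ of the polynomials of each kind lie in one $\F_Q$-line. Thus $\dim V_i(\mu_j)\le4b$, and Corollary~\ref{cor:chain} gives $\beta^*\le(n-1)(4b+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The lower bound is~\eqref{eq:lower}. By~\eqref{eq:io}, or by the trivial bound when $\ell<2h_0$, we always have
\begin{equation}\label{eq:always}
\gamma^*\le(n-1)(2h_0+12\ell/r).
\end{equation}
Under (a) or (b) we have $\log_qn\le\Lambda/\eps$, so~\eqref{eq:always} suffices. Under (c), apply Theorem~\ref{thm:ag}. Under (d), apply Proposition~\ref{prop:bch} if $\ell\ge4h_0$, and Proposition~\ref{prop:rs} otherwise.
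\end{proof}

\begin{remark}
Two questions remain open. First, Theorem~\ref{thm:order} does not cover the range in which $q<n^\eps$, $r>n^{1-\eps}$ and $n^{1-\eps}<\ell<12r\Lambda$. There~\eqref{eq:always} is within a factor $O(\log n)$ of the lower bound. Second, our results do not determine the leading constant when $\ell$ is comparable to $r\log_q(n/r)$.
\end{remark}

\appendix

\section{Background on Curves}\label{app:curves}

Curves are smooth, projective and geometrically irreducible, and $\mathcal L(G)$ denotes the Riemann--Roch space of a divisor $G$. We use the following published facts, where $\gen$ is the genus.
\begin{enumerate}[label=(\arabic*)]
\item Let $B$ be a sum of distinct places outside the support of $G$, with $\deg(G-B)\ge2\gen-1$. By the Riemann--Roch theorem, evaluation maps $\mathcal L(G)$ onto the product of the residue fields of these places. Riemann--Roch spaces commute with extension of the constant field~\cite[Chapters~1 and~3]{Sti}.
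\item A curve over a finite field has a place of every degree $e\ge4\gen+3$~\cite[Corollary~5.2.10]{Sti}.
\item For every prime power $\omega$, Garcia and Stichtenoth~\cite{GS} construct function fields $\mathcal F_1\subset\mathcal F_2\subset\cdots$ with constant field $\F_{\omega^2}$ such that $\mathcal F_1$ is rational and each $\mathcal F_{i+1}/\mathcal F_i$ is elementary abelian of degree $\omega$. The genus of $\mathcal F_i$ is at most $\omega^i$, and $\omega^2-\omega$ rational places of $\mathcal F_1$ split completely in every $\mathcal F_i$.
\end{enumerate}

\begin{lemma}\label{lem:curve}
Let $Q=\omega^2$ be a power of the prime $p$. For every integer $\nu\ge1$ there is a curve over $\F_Q$ with at least $\nu$ rational points and genus at most $p\nu/(\omega-1)$.
\end{lemma}

\begin{proof}
Let $\delta\ge1$ be the least power of $p$ with $(\omega^2-\omega)\delta\ge\nu$. If $\delta=1$, take the projective line. Otherwise $\delta<p\nu/(\omega^2-\omega)$. Since the steps of the tower are elementary abelian, there is a field $\mathcal F$ with $\mathcal F_i\subseteq\mathcal F\subseteq\mathcal F_{i+1}$ for some $i$ and $[\mathcal F:\mathcal F_1]=\delta$. It has at least $(\omega^2-\omega)\delta\ge\nu$ rational places. By the Hurwitz formula, its genus satisfies
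\[
\gen-1<\frac{\omega^{i+1}}{[\mathcal F_{i+1}:\mathcal F]}=\omega\delta.
\]
Hence $\gen\le\omega\delta\le p\nu/(\omega-1)$.
\end{proof}

\section{The Remaining Case of Theorem~\ref{thm:order}}\label{app:rs}

When $\ell<4h_0$, a Reed--Solomon code evaluated on a subspace is enough. The argument follows~\cite{BBD}.

\begin{proposition}\label{prop:rs}
If $\ell<4h_0$, then $\beta^*\le(n-1)(16\Lambda+2)$.
\end{proposition}

\begin{proof}
Put $e=\lceil\log_qn\rceil\le\ell$, $s=\lfloor\log_qr\rfloor<e$ and $\rho=\lfloor\ell s/e\rfloor-1$. Since $\ell<4(e+1)\le8e$ and $e-s\le2\Lambda$,
\[
\ell-\rho\le\ell(e-s)/e+2\le16\Lambda+2.
\]
We show that $\beta^*\le(n-1)(\ell-\rho)$, and may assume that $\rho\ge1$. Let $K=\F_{q^\ell}$, and choose the points $\mu_j$ of $\RS(K)$ in an $e$-dimensional subspace $A\le K$.

We claim that there are $\F_q$-independent $\xi_1,\dots,\xi_\rho\in K$ for which the equations
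\begin{equation}\label{eq:moore}
\sum_{v=1}^\rho\xi_vx_v^{q^t}=0\qquad(1\le t\le s)
\end{equation}
have no nonzero solution $x\in A^\rho$. Choose the $\xi_v$ uniformly at random. They are dependent with probability less than $q^{\rho-\ell}\le1/2$.

Suppose that the entries of a nonzero solution span a space of dimension at most $s$. Expanding them in a basis of that space and using the nonvanishing of the Moore determinant gives a nontrivial $\F_q$-relation among the $\xi_v$. If instead the entries of $x$ span a space of dimension greater than $s$, the matrix $(x_v^{q^t})$ has rank $s$, so~\eqref{eq:moore} holds with probability $q^{-\ell s}$. The union over all such $x$ has probability less than $q^{e\rho-\ell s}\le q^{-e}\le1/2$. This proves the claim.

Let $B=\{y\in K:\Tr_{K/\F_q}(\xi_vy)=0\text{ for all }v\}$, which has dimension $\ell-\rho$. Send $(c_1,\dots,c_s)\in K^s$ to the linear form
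\[
x\longmapsto\sum_{v=1}^\rho\Tr_{K/\F_q}\Bigl(\xi_v\sum_{t=1}^sc_tx_v^{q^t}\Bigr)
\]
on $A^\rho$. By the claim, these forms have no common nonzero zero, so they exhaust the dual space of $A^\rho$. Hence, for every $c_0\in K$, there are $c_1,\dots,c_s$ such that $f=\sum_{t=0}^sc_tX^{q^t}$ maps $A$ into $B$.

As $f$ ranges over all such polynomials, the quotients $f(X-\mu_i)/(X-\mu_i)$ form an $\F_q$-subspace of $K[X]_{<r}$. Their values $c_0$ at $\mu_i$ fill $K$. For $j\ne i$, their values at $\mu_j$ lie in $B/(\mu_j-\mu_i)$. This subspace therefore repairs node $i$ with at most $\ell-\rho$ symbols per helper.
\end{proof}

\end{document}
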